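\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\re}[1]{\xrightarrow{#1}}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\mathrm{fin}}
\newcommand{\Sig}{\mathbf{\Sigma}^0_2}
\newcommand{\Pii}{\mathbf{\Pi}^0_2}
\newcommand{\MP}{\text{Mean-Payoff}}
\newcommand{\Round}{\mathrm{Round}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\up}{{\uparrow}}
\newcommand{\down}{{\downarrow}}

\title{Unions over finite arenas and the limits of a completeness result}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
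Ohlmann and Skrzypczak proved that a prefix-independent objective which is positional over finite arenas and has a weakly neutral letter can be redefined, without changing the winner of any finite game, so that it becomes positional over arbitrary arenas. We ask whether it can be redefined so that it becomes \emph{union-safe}, meaning that its disjunction with every objective satisfying the same three hypotheses is positional over finite arenas.

We settle this for prefix-independent objectives over finite alphabets that are bi-positional over finite arenas. A union-safe redefinition exists exactly for those that agree with a parity objective on finite arenas, and it is then unique. In every other case, including mean-payoff, there is an explicit $\Pii$ objective whose disjunction with any redefinition requires infinite memory on an arena with three vertices. Over finite arenas, closure under union therefore holds in $\Sig$ and fails in $\Pii$.

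For prefix-independent objectives over finite alphabets we also show that every positional $\omega$-regular objective has a union-safe redefinition, and that only Büchi objectives are both union-safe and positional over arbitrary arenas.
\end{abstract}

\section{Introduction}

\subsection{Context}

\paragraph{Positionality.}
Two players, Eve and Adam, build an infinite path in an edge-labelled graph called the arena. Eve wins if the sequence of labels belongs to a given set, her objective. The objective is \emph{positional} over a class of arenas if, whenever Eve can win, she can do so by fixing one outgoing edge at each of her vertices. It is \emph{bi-positional} if its complement is positional as well. Parity objectives are bi-positional over arbitrary arenas, and Colcombet and Niwiński~\cite{CN06} proved that they are the only prefix-independent objectives with this property. Over finite arenas there are many more, beginning with mean-payoff~\cite{EM79}.

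\paragraph{Unions over arbitrary arenas.}
Kopczyński~\cite{Kop06} conjectured that the union of two prefix-independent positional objectives is positional. Over arbitrary arenas, positive results have been moving up the Borel hierarchy. Following Ohlmann~\cite{Ohl23}, Ohlmann and Skrzypczak~\cite{OS26} treat countable unions of $\Sig$ objectives with strongly neutral letters, and deduce that
\[
  \MP_{<0}=\Big\{w\in\Z^\omega \;\Big|\; \limsup_k \tfrac1k\textstyle\sum_{i<k}w_i<0\Big\}
\]
is positional. Casares and Ohlmann treat finite unions of $\omega$-regular objectives~\cite{CO24} and, in games with neutral edges, of Boolean combinations of $\Sig$ objectives~\cite{CO25}. Sun~\cite{Sun26} recently treated countable unions of $\mathbf{\Pi}^0_3$ objectives.

\paragraph{Unions over finite arenas.}
Over finite arenas the conjecture was refuted by Kozachinskiy~\cite{Koz24}. His two objectives ask for an infinite decreasing subsequence of partial products in an ordered free group, and two memory states suffice for Eve in his arena. In the other direction, Kopczyński~\cite{Kop06} proved that a union with a Büchi objective always preserves positionality. These results leave open what happens with the standard objectives in between, such as co-Büchi, parity and mean-payoff.

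\paragraph{The completeness result.}
Two objectives are \emph{finitely equivalent}, written $W\equiv W'$, if Eve wins them on the same finite arenas. We call an objective \emph{admissible} if its alphabet is finite, it is prefix-independent, it is positional over finite arenas, and it has a weakly neutral letter. By the completeness result of~\cite{OS26}, every admissible $W$ is finitely equivalent to a $\Sig$ objective $W_\fin$ which is positional over arbitrary arenas.

Unions preserve positionality within $\Sig$ (see also Proposition~\ref{prop:sigma2}). The completeness result thus repairs Kopczyński's conjecture over finite arenas, provided that \emph{both} objectives may be redefined. We study what can be achieved by redefining only one.

\subsection{Contributions}

For $V\subseteq C^\omega$ and $W\subseteq D^\omega$, let $V\vee W$ be the set of words over $C\times D$ whose first projection is in $V$ or whose second projection is in $W$. This is a union of relabelled copies of $V$ and $W$, and when $C=D$ its restriction to the diagonal is $V\cup W$. We say that $V$ is \emph{union-safe} if it is prefix-independent and $V\vee W$ is positional over finite arenas for every admissible $W$.

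\paragraph{A dichotomy.}
Our main result determines which bi-positional objectives can be made union-safe.

\begin{theorem}\label{thm:main}
Let $V$ be a prefix-independent objective over a finite alphabet which is bi-positional over finite arenas.
\begin{enumerate}
\item If $V$ is finitely equivalent to a parity objective, then exactly one union-safe objective is finitely equivalent to $V$.
\item Otherwise, none is. More precisely, there are an admissible $W\in\Pii$ and an arena $A$ with three vertices such that, for every prefix-independent $V'\equiv V$, Eve wins $(A,V'\vee W)$ but each of her finite-memory strategies admits a losing ultimately periodic play.
\end{enumerate}
\end{theorem}

The theorem singles out parity, as the result of Colcombet and Niwiński does, but it refers only to finite arenas. It also shows that Kozachinskiy's phenomenon occurs for every objective in this class that is not equivalent to parity.

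\paragraph{Mean-payoff and Borel classes.}
The second case comes down to mean-payoff. The objective $W$ is an energy condition in which some letters round the energy level down.

\begin{theorem}\label{thm:mp}
There are an admissible $W\in\Pii$ and an arena $A$ with three vertices with the following property. Let $V$ be prefix-independent and finitely equivalent to $\MP_{<0}$, or to a variant of it with $\liminf$, a non-strict threshold, or both. Then Eve wins $(A,V\vee W)$, but each of her finite-memory strategies admits a losing ultimately periodic play.
\end{theorem}

The objective $\MP_{<0}$ is in $\Sig$, and the variant $\liminf\le0$ is in $\Pii$. Over finite arenas, closure under union in $\Sig$ thus fails once one or both objectives are allowed to be in $\Pii$. This contrasts with the results of~\cite{CO25,Sun26} for arbitrary arenas.

\paragraph{Positionality for Eve.}
The first case of Theorem~\ref{thm:main} uses the dual of the construction in~\cite{OS26}. Writing $\overline V$ for the complement of $V$, let $V_{\max}$ be the complement of $(\overline V)_\fin$. Here bi-positionality is not needed.

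\begin{theorem}\label{thm:regular}
Let $V$ be a prefix-independent $\omega$-regular objective over a finite alphabet which is positional over finite arenas. Then $V_{\max}\equiv V$, and $V_{\max}$ is union-safe.
\end{theorem}

One might hope for a single redefinition with the advantages of both $V_\fin$ and $V_{\max}$. Our last result shows that this is possible only in the case already known to Kopczyński.

\begin{theorem}\label{thm:buchi}
Let $V$ be a prefix-independent objective over a finite alphabet which is positional over arbitrary arenas. Then $V$ is union-safe if and only if it is a Büchi objective. If it is not, there are an admissible $W\in\Pii$, bi-positional over finite arenas, and a finite arena on which Eve wins $V\vee W$ but has no computable winning strategy.
\end{theorem}

\paragraph{Structure of the paper.}
Definitions are collected in Section~\ref{sec:prelim}. Section~\ref{sec:safe} proves Theorems~\ref{thm:regular} and~\ref{thm:buchi}, and gives a union-safe objective which is not equivalent to any $\omega$-regular one. Section~\ref{sec:bipos} proves Theorems~\ref{thm:mp} and~\ref{thm:main}.

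\section{Preliminaries}\label{sec:prelim}

\paragraph{Graphs.}
Alphabets are at most countable. A \emph{$C$-graph} is a directed graph with edges labelled in $C$, in which every vertex has an outgoing edge. Parallel edges are allowed. A graph is finite if it has finitely many vertices and edges. A \emph{cycle} is a non-empty closed path, not necessarily simple. The \emph{flower} of a non-empty set $F\subseteq C^+$ has a central vertex and, for each $u\in F$, a separate cycle through the centre labelled $u$.

\paragraph{Objectives.}
An \emph{objective} is a set $W\subseteq C^\omega$. It is \emph{prefix-independent} if $cw\in W\Leftrightarrow w\in W$ for all $c\in C$ and $w\in C^\omega$. A graph \emph{satisfies} $W$ if all its infinite paths have their label in $W$. A letter $\eps$ is \emph{weakly neutral} for $W$ if $u_0u_1\cdots\in W\Leftrightarrow\eps u_0\eps u_1\cdots\in W$ for all $u_0,u_1,\ldots\in C^+$. The class $\Sig$ consists of the countable unions of closed sets, and $\Pii$ of their complements.

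Let $C$ be finite. A \emph{parity objective} is given by a priority map $p\colon C\to\N$, and consists of the words in which the largest priority seen infinitely often is even. For $u\in C^+$, let $\Inf(u)$ be the set of words with infinitely many occurrences of the factor $u$. A \emph{Büchi objective} is one of the form $\bigcup_{b\in B}\Inf(b)$ with $B\subseteq C$.

\paragraph{Games.}
An \emph{arena} is a graph whose vertices are divided between Eve and Adam, and a \emph{play} is an infinite path. A \emph{strategy} for Eve assigns an outgoing edge to each finite path ending in one of her vertices. It has \emph{finite memory} if this edge depends only on the last vertex and on the state of a deterministic finite automaton reading the edges of the path. It is \emph{positional} if the edge depends only on the last vertex, and we then view it as a subgraph of the arena.

As in~\cite{OS26}, Eve \emph{wins} $(A,W)$ if she has a strategy all of whose plays, from all vertices, have their label in $W$. For prefix-independent $W$ nothing is lost by this convention. The set of vertices from which she has a winning strategy, her \emph{winning region}, induces a subarena which she wins and which Adam cannot leave.

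A graph satisfies $W$ exactly when Eve wins it as an arena controlled by Adam. So finitely equivalent prefix-independent objectives are satisfied by the same finite graphs. In particular, they contain the same ultimately periodic words.

\paragraph{Finitary substitutes.}
For a prefix-independent $W$, the \emph{finitary substitute} $W_\fin$ of~\cite{OS26} is the set of labels of infinite paths in finite graphs that satisfy $W$. It is a prefix-independent $\Sig$ subset of $W$. Dually, $W_{\max}=C^\omega\setminus(\overline W)_\fin$ is a prefix-independent $\Pii$ superset of $W$. For example, if $C$ is finite and $W$ is the co-Büchi objective $C^*b^\omega$, then $W_{\max}$ consists of the words having $b^n$ as a factor for every $n$.

\begin{lemma}\label{lem:interval}
Let $P$ be a prefix-independent $\omega$-regular objective which is positional over finite arenas, and let $W$ be prefix-independent. Then $W\equiv P$ if and only if $P_\fin\subseteq W\subseteq P_{\max}$. In that case $W$ is positional over finite arenas, and it is bi-positional over finite arenas if $P$ is a parity objective.
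\end{lemma}

\begin{proof}
Assume the inclusions and let $A$ be a finite arena. If Eve wins $(A,P)$, a positional winning strategy is a finite graph satisfying $P$, so it satisfies $W$. Otherwise Adam wins from some vertex with finite memory~\cite{BL69}. The plays of his strategy are the paths of a finite graph satisfying $\overline P$, so their labels lie outside $P_{\max}$ and Eve does not win $(A,W)$. Hence $W\equiv P$ and $W$ is positional over finite arenas. If $P$ is a parity objective then so is $\overline P$, and the same argument applies to $(\overline P)_\fin\subseteq\overline W\subseteq(\overline P)_{\max}$.

Conversely, assume $W\equiv P$. Finite graphs satisfying $P$ satisfy $W$, so $P_\fin\subseteq W$. Suppose that a word of $W$ labels a path in a finite graph satisfying $\overline P$, and give all vertices to Eve. Her winning region for $W$ is then a non-empty finite arena on which she wins $W$ but not $P$. This is impossible, so $W\subseteq P_{\max}$.
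\end{proof}

\section{Union-safe objectives}\label{sec:safe}

\subsection{The $\omega$-regular case}

We prove Theorem~\ref{thm:regular}. The idea is to make Adam certify, during the play, that $V_{\max}$ is being violated. This yields a finite game for $W$ alone, in which Eve's positional strategy may depend on the certificate. Ramsey's theorem removes that dependence. The certificates are annotations of the kind used in bounded synthesis~\cite{SF07}, and the extraction of a homogeneous part is close in spirit to~\cite{CO25}.

Our Büchi automata are nondeterministic, have acceptance on transitions, and may have \emph{silent} transitions, which read no letter.

\begin{lemma}[Casares and Ohlmann]\label{lem:complete}
Let $V$ be as in Theorem~\ref{thm:regular}. Then $V$ is recognised by a finite Büchi automaton, with all states reachable, such that:
\begin{itemize}
\item no cycle of silent transitions contains an accepting transition;
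\item for all states $q\ne q'$, there is an accepting silent transition from $q$ to $q'$ or a silent transition from $q'$ to $q$.
\end{itemize}
\end{lemma}

Indeed, by~\cite{CO24} such a $V$ is positional over all arenas, including those with neutral edges. The lemma is then \cite[Theorem~7]{CO25} with $k=1$, applied to a Büchi automaton for $V$.

Our other theorems need the lemma only for parity objectives, where the automaton is explicit. Its states are the even numbers up to some even bound on the priorities, and the largest is initial. State $e$ has a loop for each letter of priority at most $e$, which is accepting if the priority equals $e$. It also has accepting silent transitions to all smaller states.

Fix an automaton as in Lemma~\ref{lem:complete}, with set of states $Q$. A \emph{ranking} is a map $h\colon Q\to\N$ such that $h(q)\ge h(q')$ for every silent transition from $q$ to $q'$, with strict inequality if the transition is accepting. Rankings exist by the first item of the lemma. By the second item, for $q\neq q'$ we have $h(q)>h(q')$ exactly when there is an accepting silent transition from $q$ to $q'$. All rankings therefore induce the same preorder on $Q$ and take the same number $m$ of values. Each $m$-element subset of $\N$ is the image of exactly one ranking.

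Write $h\re{c}h'$ if $h(q)\ge h'(q')$ for every transition $q\re{c}q'$, with strict inequality if the transition is accepting. For finite $X\subseteq\N$, an \emph{$X$-certificate} for a word $c_0c_1\cdots$ is a sequence $h_0\re{c_0}h_1\re{c_1}\cdots$ of rankings with values in $X$. These conditions involve only comparisons, so a word with an $X$-certificate has a $Y$-certificate whenever $|Y|\ge|X|$.

\begin{lemma}\label{lem:certificate}
A word lies outside $V_{\max}$ if and only if it has an $X$-certificate for some finite $X$.
\end{lemma}

\begin{proof}
Along a run over a certified word, the value that the current ranking gives to the current state never increases, and it drops at each accepting transition. So certified words are not in $V$. The $X$-valued rankings that begin an $X$-certificate thus form a finite graph satisfying $\overline V$, which proves one implication.

Conversely, let $G$ be a finite graph satisfying $\overline V$. For a vertex $v$ of $G$ and a state $q$, let $h_v(q)$ be the supremum of the number of accepting transitions in a finite run from $q$ whose label also labels a path from $v$. If this were infinite, the product of $G$ with the automaton would have a cycle containing an accepting transition. This cycle is not silent, so it reads some $u\in C^+$. As all states are reachable and $V$ is prefix-independent, $u^\omega\in V$. But $u^\omega$ labels a path in $G$, a contradiction.

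Prepending a transition to a run shows that each $h_v$ is a ranking, and that $v\re{c}v'$ implies $h_v\re{c}h_{v'}$. So every infinite path in $G$ gives a certificate with finitely many values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
By Lemma~\ref{lem:interval}, $V_{\max}\equiv V$ and $V_{\max}$ is positional over finite arenas. Let $W\subseteq D^\omega$ be admissible, with weakly neutral letter $\eps$. We may assume $W\neq\emptyset$. Positionality on the flower of $D$, controlled by Eve, gives a letter $d_*$ with $d_*^\omega\in W$.

Let $A$ be a finite arena on which Eve wins $V_{\max}\vee W$. For $N\ge m$ we define a finite $D$-arena $A_N$. Below, $v$ ranges over vertices of $A$, $c$ over $C$, and $h,h'$ over rankings with values in $\{1,\dots,N\}$.
\begin{itemize}
\item The vertex $(v,h)$ belongs to the owner of $v$. For each edge $v\re{(c,d)}v'$ of $A$, it has an edge labelled $d$ to $(v',h,c)$.
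\item The vertex $(v,h,c)$ belongs to Adam. It has an $\eps$-edge to $(v,h')$ whenever $h\re{c}h'$, and an $\eps$-edge to an extra vertex $\top$.
\item The only edge from $\top$ is a loop labelled $d_*$.
\end{itemize}
Eve wins $(A_N,W)$ by copying her strategy from $A$. Indeed, plays that reach $\top$ are winning. Any other play projects to a winning play in $A$ whose $C$-label has a certificate. By Lemma~\ref{lem:certificate} its $D$-label is in $W$, and the inserted letters $\eps$ do not affect this.

Let $\tau$ be a positional winning strategy in $(A_N,W)$. For each ranking $h$, the choices of $\tau$ at the vertices $(v,h)$ define a positional strategy $\sigma_h$ in $A$. This colours the $m$-element subsets of $\{1,\dots,N\}$ with a number of colours that does not depend on $N$. Given $M\ge m$, Ramsey's theorem provides, for $N$ large enough, a set $X$ of size $M$ and a strategy $\sigma^M$ such that $\sigma_h=\sigma^M$ for all $X$-valued $h$.

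Consider a play consistent with $\sigma^M$ whose $C$-label has an $X$-certificate. Using the certificate for Adam's choices, we lift it to a play in $A_N$ consistent with $\tau$. Its $D$-label is therefore in $W$.

There are finitely many positional strategies in $A$, so some $\sigma$ equals $\sigma^M$ for infinitely many $M$. By Lemma~\ref{lem:certificate}, every play consistent with $\sigma$ whose $C$-label is outside $V_{\max}$ has its $D$-label in $W$. Thus $\sigma$ is winning.
\end{proof}

The objective $V_{\max}$ contains $V$ and has the same ultimately periodic words. So if Eve wins $V\vee W$ on a finite arena, with $V$ as in Theorem~\ref{thm:regular} and $W$ admissible, then she has a positional strategy whose ultimately periodic plays are all winning. We show next that its other plays may be losing.

\subsection{A characterisation of Büchi objectives}

We start with a small example, which already refutes Kopczyński's conjecture over finite arenas. Let $C=\{b,0,1\}$ and $V=C^*b^\omega$. Let $W$ consist of the words in which the blocks of $b$ have bounded length, together with the words of $\Inf(0)\cap\Inf(1)$. Lemma~\ref{lem:interval}, applied to $P=\Inf(0)\cup\Inf(1)$, shows that $W$ is bi-positional over finite arenas.

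Give Adam a vertex with a $b$-loop and a $b$-edge to a vertex of Eve, from which she returns by an edge labelled $0$ or $1$. She wins $V\cup W$ by alternating. Adam defeats both positional strategies by looping for longer and longer.

The next lemma generalises this example and puts $W$ in $\Pii$.

\begin{lemma}\label{lem:delete}
Let $C$ be finite, let $P\subseteq C^\omega$ be a parity objective, and let $V$ be prefix-independent with $P_\fin\subseteq V$ and $P_{\max}\not\subseteq V$. Then there are an admissible $W\in\Pii$, bi-positional over finite arenas, and a finite arena on which Eve wins $V\vee W$ but has no computable winning strategy.
\end{lemma}

\begin{proof}
Fix $z\in P_{\max}\setminus V$ and let $D=(C\times\{0,1\})\cup\{\eps\}$. The arena has a vertex $s$ of Adam, vertices $e_c$ of Eve for $c\in C$, and edges
\[
  s\re{(c,(c,0))}e_{c'}\qquad\text{and}\qquad e_c\re{(c,(c,i))}s\qquad(c,c'\in C,\ i\in\{0,1\}).
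\]
From $s$, Adam can force the $C$-label to be $z$. Each computable strategy of Eve then determines a $D$-label. Let $Z$ be the set of words over $C\times\{0,1\}$ that share a suffix with one of these labels. It is countable and prefix-independent.

For $w\in D^\omega$, let $\hat w$ be obtained by erasing every $\eps$, and let $\check w$ be the projection of $\hat w$ to $C$. Define
\[
  W=\{w\in D^\omega\mid \hat w\text{ is infinite, }\hat w\notin Z\text{ and }\check w\notin P_\fin\}.
\]
This objective is prefix-independent and $\eps$ is weakly neutral for it. It is in $\Pii$, because erasure is continuous on the $\Pii$ set where $\hat w$ is infinite, and $Z$ and $P_\fin$ are in $\Sig$.

Let $p$ be the priority map of $P$. Let $P'$ be the parity objective over $D$ in which $\eps$ has priority $1$ and $(c,i)$ has priority $p(c)+3$. Then $w\in P'$ exactly when $\check w$ is infinite and outside $P$. We check that $P'_\fin\subseteq W\subseteq P'_{\max}$, so that $W$ is bi-positional over finite arenas by Lemma~\ref{lem:interval}.

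Given a finite $D$-graph $G$, form $\check G$ by putting an edge labelled $c$ wherever $G$ has a path with label in $\eps^*(c,i)$, and removing the vertices with no infinite path. Suppose that $w$ labels a path in $G$.
\begin{itemize}
\item If $G$ satisfies $P'$, then $\check w$ is infinite and $\check G$ satisfies $\overline P$. So $\check w\notin P_{\max}$. Hence $\check w$ is outside $P_\fin$ and shares no suffix with $z$, which gives $w\in W$.
\item If $G$ satisfies $\overline{P'}$, then $\check G$ satisfies $P$. So $\check w$ is finite or in $P_\fin$, which gives $w\notin W$.
\end{itemize}
These are the two inclusions.

Every computable strategy loses when Adam produces $z$. To win, Eve fixes bits $y_0,y_1,\dots$ such that $0y_00y_1\cdots$ shares no suffix with the bit sequence of any word of $Z$. This excludes only countably many choices. She plays $y_k$ at her $k$-th move, so the $D$-label is never in $Z$. If the $C$-label is in $P_\fin$ then it is in $V$, and otherwise the $D$-label is in $W$.
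\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:buchi}]
Let $V$ be the Büchi objective given by a set $B$. Each word outside $V$ labels a path in a finite graph whose cycles avoid $B$. So $V=V_{\max}$, and $V$ is union-safe by Theorem~\ref{thm:regular}.

Now let $V$ be any objective as in the statement, and suppose that no $W$ and arena as described there exist. We show that $V=\bigcup_{b\in B}\Inf(b)$, where $B=\{b\in C\mid b^\omega\in V\}$. If a word of $V$ had finitely many letters from $B$, then Eve would win on the flower of $C\setminus B$ under her control, but not positionally. This gives one inclusion.

Fix $b\in B$. Lemma~\ref{lem:delete}, applied to $P=C^*b^\omega\subseteq V$, shows that $V$ contains every word with arbitrarily long blocks of $b$. Consider the infinite arena in which the players alternate as follows: Eve, always at the same vertex, chooses a path labelled $b^n$ with $n\geq 1$, and Adam then chooses a path labelled by any word of $C^+$. Eve wins by increasing $n$. A positional winning strategy uses a single $n$, so $(b^nC^+)^\omega\subseteq V$ and hence $\Inf(b^n)\subseteq V$.

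Take the least $n\ge1$ with $\Inf(b^n)\subseteq V$, and suppose $n>1$. For a letter $a\ne b$, consider the arena in which Eve has one vertex, with two outgoing edges. After the first, labelled $a$, Adam returns to her by any word of $C^*b^{n-1}$. After the second, labelled $b$, he returns by any word of $C^+$. Alternating between the two edges produces $b^n$ infinitely often, so Eve wins. Always choosing the second edge is not winning, since $\Inf(b)\not\subseteq V$. Always choosing the first is therefore winning, and $\Inf(b^{n-1}a)\subseteq V$.

As $C$ is finite, each word of $\Inf(b^{n-1})$ either ends in $b^\omega$ or lies in $\Inf(b^{n-1}a)$ for some $a\neq b$. So $\Inf(b^{n-1})\subseteq V$, contradicting minimality. We conclude that $\Inf(b)\subseteq V$.
\end{proof}

\subsection{A non-regular example}\label{sec:example}

The intersection of a decreasing sequence of union-safe objectives is union-safe. Indeed, if Eve wins its disjunction with an admissible $W$ on a finite arena, then she has a positional winning strategy for each term of the sequence. One of these strategies occurs infinitely often, so it works for all terms.

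Let $C=\{+,-,\#\}$. For $k\geq1$, consider a counter with values $\bot<0<\dots<k$, initially $0$. The letter $+$ increments it unless its value is $k$. The letter $-$ decrements it, sending $0$ to $\bot$. Both letters fix $\bot$, and $\#$ resets the counter to $0$. Let $V_k$ be the set of words in which $\#$ is read only finitely often at a value other than $\bot$.

The objectives $V_k$ are prefix-independent and $\omega$-regular, and they decrease with $k$. The counter updates preserve the order, so $V_k$ is recognised by a finite monotone co-Büchi automaton and is positional~\cite{Kop06,OS26}. Hence $V=\bigcap_k(V_k)_{\max}$ is union-safe.

However, $(\#\,{+}^n{-}^m)^\omega\in V$ if and only if $m>n$. For an $\omega$-regular $L$ the language $\{u\mid u^\omega\in L\}$ is regular, so $V$ is not finitely equivalent to any prefix-independent $\omega$-regular objective.

\section{Bi-positional objectives}\label{sec:bipos}

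\subsection{Energy with rounding}

Fix a real $\theta>0$, and put $\alpha=\sqrt2$, $\beta=\alpha/\theta$ and $\gamma=\alpha+\beta$. The sets $I_0=[0,1]+2\Z$ and $I_1=[1,2]+2\Z$ cover $\R$. The letters of $D=\{\up,\down,0,1,\eps\}$ act on a real number, the \emph{credit}, by
\[
  f_\up(x)=x+\alpha,\qquad f_\down(x)=x-\beta,\qquad f_\eps(x)=x,\qquad f_i(x)=\max\{y\in I_i\mid y\le x\}.
\]
These maps are non-decreasing and right-continuous, commute with $x\mapsto x+2$, and move each point by less than $\gamma$. For $u\in D^*$, let $f_u$ apply the letters of $u$ from left to right. Say that $u$ \emph{drains} if $f_u(0)\le-2$. Equivalently, $f_u(K)\le K-2$ for some, or every, even integer $K$.

We let $\Round_\theta$ be the set of words $w\in D^\omega$ such that, for every $n$, some factor of $w$ of length at least $n$ starting at a position at least $n$ does not drain.

\begin{lemma}\label{lem:drain}
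\begin{enumerate}
\item If $u$ drains, then $f_u(x)<x$ for all $x$.
\item If $f_u(x)\le x-4$ for some $x$, then $u$ drains.
\item An infinite concatenation of draining words of bounded length is not in $\Round_\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), let $K$ be the least even integer with $K\ge x$. Then $f_u(x)\le f_u(K)\le K-2<x$. For (2), let $K$ be the greatest even integer with $K\le x$. Then $f_u(K)\le x-4<K-2$.

For (3), let $k$ bound the lengths and let $K\ge\gamma k$ be even. A long factor consists of $r$ of the draining words, with at most $k$ further letters on each side. It maps $0$ to at most $2K-2r$, so it drains when $r>K$. Thus all sufficiently long factors drain.
\end{proof}

Positionality is proved with minimal credits, as for ordinary energy games~\cite{BCD11}.

\begin{lemma}\label{lem:round}
The objective $\Round_\theta$ is admissible and belongs to $\Pii$.
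\end{lemma}

\begin{proof}
Prefix-independence is immediate, and for each $n$ the defining condition is open. Inserting non-adjacent letters $\eps$ does not change the maps of factors, and at most doubles their lengths and positions, up to an additive constant. So $\eps$ is weakly neutral.

Let $A$ be a finite arena on which Eve wins $\Round_\theta$. For each vertex $v$ put $E_0(v)=[0,\infty)$. Let $E_{k+1}(v)$ be the set of $x\ge0$ such that $f_d(x)\in E_k(v')$ for some edge $v\re{d}v'$ if $v$ belongs to Eve, and for all such edges if $v$ belongs to Adam. These sets decrease with $k$. By monotonicity and right-continuity, each is empty or a closed half-line.

The intersection $E(v)=\bigcap_kE_k(v)$ is therefore empty or of the form $[\varphi(v),\infty)$. Since $A$ has finitely many edges, the sets $E(v)$ are a fixed point of the recursion. Let $T$ be the set of vertices $v$ with $E(v)\ne\emptyset$.

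Suppose that some vertex lies outside $T$. Choose an even $K$ such that $K-2-\gamma$ is non-negative and at least $\varphi(v)$ for all $v\in T$. Choose $k$ such that $K\notin E_k(v)$ for all $v\notin T$. Start a play outside $T$ with credit $K$, and write $v_j$ and $x_j$ for the vertex and the credit after $j$ steps. As long as the credit is non-negative and $j\le k$, Adam can maintain $x_j\notin E_{k-j}(v_j)$. Since $E_0(v_k)=[0,\infty)$, there is a first $j\le k$ with $x_j\le K-2$.

The word read up to this point drains. Moreover $x_j>K-2-\gamma$ and $x_j\notin E(v_j)$, so $v_j\notin T$. Adam can thus start again from $v_j$ with a fresh credit $K$, and so on forever. By Lemma~\ref{lem:drain}(3) he defeats every strategy of Eve, a contradiction.

So $\varphi$ is defined everywhere. The inequality $f_d(\varphi(v))\ge\varphi(v')$ holds for all edges $v\re{d}v'$ leaving a vertex of Adam, and for at least one edge leaving each vertex of Eve. Let her fix such edges. Any resulting play visits some vertex $v$ infinitely often, and the label $u$ between any two visits satisfies $f_u(\varphi(v))\ge\varphi(v)$. By Lemma~\ref{lem:drain}(1) these factors do not drain, so the play is winning.
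\end{proof}

\subsection{Unions with mean-payoff}

Given letters $a\neq b$ and a real $\theta>0$, the \emph{weight} of $u\in\{a,b\}^+$ is $\theta|u|_b-|u|_a$, where $|u|_c$ counts the occurrences of $c$. We say that $(a,b,\theta)$ is a \emph{mean-payoff pattern} in a prefix-independent objective $V$ if:
\begin{enumerate}
\item[(P1)] for every $n\ge1$, the flower of the words of negative weight in $\{a,b\}^n$ satisfies $V$;
\item[(P2)] $u^\omega\notin V$ for every $u\in\{a,b\}^+$ of positive weight.
\end{enumerate}
Both conditions concern only which finite graphs satisfy $V$, so they are preserved by finite equivalence.

Let $A_{a,b}$ be the arena with one vertex $s$ of Adam, two vertices $e_a,e_b$ of Eve, and edges
\[
  s\re{(a,\down)}e_a,\qquad s\re{(b,\up)}e_b,\qquad e_a\re{(a,i)}s,\qquad e_b\re{(b,i)}s\qquad(i\in\{0,1\}).
\]
A \emph{round} goes from $s$ back to $s$: Adam shifts the credit and Eve chooses how it is rounded. She can avoid all losses from rounding, but to do so she must track the credit.

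\begin{proposition}\label{prop:pattern}
Let $(a,b,\theta)$ be a mean-payoff pattern in a prefix-independent objective $V$. Then Eve wins $(A_{a,b},V\vee\Round_\theta)$, and each of her finite-memory strategies admits a losing ultimately periodic play.
\end{proposition}

\begin{proof}
For a finite path with $D$-label $u$, its \emph{credit} is $f_u(0)$ and its \emph{balance} is $\alpha|u|_\up-\beta|u|_\down$. Its \emph{loss} is the balance minus the credit, and never decreases along a play. Over a sequence of whole rounds, the balance changes by $\beta/2$ times the weight of the $C$-label.

Eve's winning strategy is to play an $i$ such that the current credit lies in $I_i$. The credit then always equals the balance. Suppose that the $D$-label of a resulting play is not in $\Round_\theta$. Then for some $n$, a suffix of the play splits into blocks of $n$ rounds, each with a draining $D$-label. By Lemma~\ref{lem:drain}(1), the balance decreases over each block. So the $C$-label of each block has negative weight, and the $C$-label of the play is in $V$ by (P1).

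Now let $\sigma$ be a finite-memory strategy. All paths below start at $s$ and are consistent with $\sigma$.

\begin{claim}\label{cl:loss}
Adam can extend any finite path ending at $s$ by finitely many rounds so that the loss grows by at least $1/4$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:loss}]
Let $x$ be the current credit, and let Adam play $\up$ forever. Eve's answers are ultimately periodic. So there are $i\in\{0,1\}$ and $t_0,p\ge1$ such that she answers $i$ in each of the new rounds $t_0+jp$, for $j\in\N$.

Suppose that the total additional loss stays below $1/4$. Just before her answer in round $t$, the credit then lies in $(x+t\alpha-\frac14,\,x+t\alpha]$. Since $p\alpha$ is irrational, some $t=t_0+jp$ satisfies $x+t\alpha\in(i+\frac32,\,i+2)+2\Z$. In that round the credit lies in $(i+\frac54,\,i+2)+2\Z$, and $f_i$ lowers it by more than $1/4$. This is a contradiction.
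\end{proof}

Adam plays in phases $k=1,2,\dots$. In phase $k$ he first applies the claim, and then brings the balance into $[k/8,\,k/8+\gamma]$. He does this by playing $\up$ while it is too low and $\down$ while it is too high; neither step can jump over the interval.

Some memory state occurs at the end of infinitely many phases. Choose two such phases $k<l$ with $(l-k)/8\ge\gamma+4$, and let $\rho$ be the cycle played between their ends. Along $\rho$, the balance grows by an amount within $\gamma$ of $(l-k)/8$, and the loss grows by at least $(l-k)/4$. So the $C$-label of $\rho$ has positive weight, whereas the credit changes by at most
\[
  \frac{l-k}8+\gamma-\frac{l-k}4\le-4 .
\]
By Lemma~\ref{lem:drain}(2), the $D$-label of $\rho$ drains.

The memory state is the same at both ends of $\rho$, so repeating $\rho$ forever after phase $k$ is consistent with $\sigma$. The $C$-label of this play is outside $V$ by (P2), and its $D$-label is outside $\Round_\theta$ by Lemma~\ref{lem:drain}(3).
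\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mp}]
The triple $(-1,1,1)$ is a mean-payoff pattern in each of the four variants. Indeed, paths in the $n$-th flower have upper limit average at most $-1/n$, and a periodic word whose period has positive sum has a positive limit average. The triple is therefore a pattern in $V$ too. Take $W=\Round_1$ and apply Lemma~\ref{lem:round} and Proposition~\ref{prop:pattern}.
\end{proof}

In Theorem~\ref{thm:mp}, the objective $W$ cannot be taken in $\Sig$. The known argument for unions~\cite{Kop06,Ohl23} applies over finite arenas as well, and we include it for completeness.

\begin{proposition}\label{prop:sigma2}
If $W_0,W_1,\dots$ are prefix-independent $\Sig$ objectives which are positional over finite arenas, then their union is positional over finite arenas.
\end{proposition}

\begin{proof}
Write the union as $\bigcup_jF_j$, where each $F_j$ is closed and contained in some $W_i$. We use induction on the number of vertices. Let $\sigma$ be a winning strategy in a non-empty finite arena. Some finite path consistent with $\sigma$ has all its consistent infinite extensions labelled in a single $F_j$. Otherwise, by closedness, we could extend a path so as to leave $F_0,F_1,\dots$ in turn, and obtain a losing play.

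So Eve's winning region $R$ for some $W_i$ is non-empty, and she wins positionally there. Outside $R$, her vertices have no edge into $R$, and each of Adam's vertices has an edge that avoids $R$. The remaining vertices thus form a smaller arena, on which $\sigma$ still wins. We combine the positional strategy given by induction with the one on $R$.
\end{proof}

\subsection{The dichotomy}

It remains to find a mean-payoff pattern in every bi-positional objective that is not equivalent to parity. The closure properties at the start of the proof are known~\cite{CN06,Koz24}.

\begin{lemma}\label{lem:dichotomy}
Let $V$ be a prefix-independent objective over a finite alphabet $C$ which is bi-positional over finite arenas. Then $V$ has a mean-payoff pattern or is finitely equivalent to a parity objective.
\end{lemma}

\begin{proof}
Call $u\in C^+$ \emph{good} if $u^\omega\in V$, and \emph{bad} otherwise. Both classes are closed under cyclic shifts. Both are also closed under concatenation, by positionality of $\overline V$ and of $V$ on flowers of two words. Positionality of $\overline V$ on one-player arenas further shows that
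\begin{equation}\label{eq:cycles}
\text{a finite graph satisfies $V$ if and only if all its cycles have good labels.}\tag{$*$}
\end{equation}

For $u,u'\in C^+$, write $u\preceq u'$ if $xu'$ is good for every $x\in C^*$ such that $xu$ is good. This is a preorder. By cyclic shifts, replacing a factor $u$ of a good word by some $u'\succeq u$ gives a good word. The preorder is total. Otherwise there are $x,y$ with $xu$ and $yu'$ good but $xu'$ and $yu$ bad. Then $xuyu'$ is good while its cyclic shift $(uy)(u'x)$ is bad.

Let $a$ be a good letter and $b$ a bad one, and let $u\in\{a,b\}^+$ have $m$ letters $a$ and $n$ letters $b$. Since $ab$ and $ba$ are comparable, swapping adjacent letters shows that $u$ lies between $a^mb^n$ and $b^na^m$ in the preorder. These two words are cyclic shifts of each other, so whether $u$ is good depends only on $(m,n)$. Taking powers, it depends only on the ratio $m/n\in[0,\infty]$. Appending $a$ preserves goodness, so the good ratios are upward closed. Hence there is a threshold $\theta(a,b)\in[0,\infty]$ such that $u$ is good when $m/n>\theta(a,b)$ and bad when $m/n<\theta(a,b)$.

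If $0<\theta(a,b)<\infty$ for some such pair, then $(a,b,\theta(a,b))$ is a mean-payoff pattern: (P2) is immediate, and (P1) follows from~\eqref{eq:cycles}. Assume from now on that every threshold is $0$ or $\infty$.

We show that each non-empty $B\subseteq C$ has a \emph{decisive} letter $c$, meaning that the words of $B^+$ containing $c$ are all good or all bad. Let $a$ be a $\preceq$-greatest letter of $B$ and $b$ a least one. If $a$ is bad then all of $B^+$ is bad, and if $b$ is good then all of $B^+$ is good. So suppose that $a$ is good and $b$ is bad.
\begin{itemize}
\item If $\theta(a,b)=0$, take a word of $B^+$ with an occurrence of $a$, and replace all its other letters by $b$. The result is good, hence so is the original word. Thus $a$ is decisive.
\item If $\theta(a,b)=\infty$, take a word of $B^+$ with an occurrence of $b$, and replace all its other letters by $a$. The result is bad, hence so is the original word. Thus $b$ is decisive.
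\end{itemize}
We can therefore list $C$ as $c_1,\dots,c_r$ so that $c_j$ is decisive in $\{c_1,\dots,c_j\}$. Give $c_j$ priority $2j$ if it is good and $2j+1$ otherwise. The resulting parity objective $P$ has the same good words as $V$. Property~\eqref{eq:cycles} holds for $P$ too, so the same finite graphs satisfy $V$ and $P$. As both are positional over finite arenas, $V\equiv P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $V\equiv P$ for a parity objective $P$. By Theorem~\ref{thm:regular}, $P_{\max}$ is union-safe and finitely equivalent to $V$. Any union-safe $V'\equiv V$ satisfies $P_\fin\subseteq V'\subseteq P_{\max}$ by Lemma~\ref{lem:interval}, and then $V'=P_{\max}$ by Lemma~\ref{lem:delete}.

Otherwise, Lemma~\ref{lem:dichotomy} gives a mean-payoff pattern $(a,b,\theta)$ in $V$. It is also a pattern in every prefix-independent $V'\equiv V$. Take $W=\Round_\theta$ and $A=A_{a,b}$, and conclude by Lemma~\ref{lem:round} and Proposition~\ref{prop:pattern}.
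\end{proof}

\section{Conclusion}

By the completeness result of~\cite{OS26}, every admissible objective has a redefinition that is positional over arbitrary arenas. There is no such result for union-safety. Among prefix-independent objectives over finite alphabets that are bi-positional over finite arenas, only those equivalent to parity have a union-safe redefinition. For mean-payoff, a single $\Pii$ objective defeats every choice of definition.

\paragraph{Open questions.}
We have not classified the union-safe objectives in general. All our examples are decreasing intersections of objectives $V_{\max}$ with $V$ $\omega$-regular and positional, as in Section~\ref{sec:example}. Is every union-safe objective over a finite alphabet finitely equivalent to one of this form?

In Theorem~\ref{thm:buchi} the objective $W$ is bi-positional over finite arenas. We do not know whether this can also be required in Theorem~\ref{thm:main}(2), where Adam has to defeat finite-memory strategies by ultimately periodic plays.

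\end{document}
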